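\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{externaltheorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ld}{ld}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Determinantal Point Process Approximation under Negative Association: Sparse Kernels Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

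\begin{abstract}
A determinantal point process (DPP) on $N$ items has about $N^2/2$ interaction parameters. We show that $O(N)$ of them suffice, up to an arbitrarily small loss per item, whenever the target distribution is negatively associated. For every $\eps>0$ there is an integer $d$, independent of $N$ and of the target, such that some kernel with at most $d$ nonzero entries per row comes within $\eps N$ of the smallest forward Kullback--Leibler divergence attainable by any DPP. Three consequences follow. A DPP improves on the independent approximation by order $N$ if and only if a matching of negatively correlated pairs does. Block-diagonal kernels are globally near-optimal when the pair correlations between blocks are weak. Order $\log N$ samples are sufficient and necessary to compete with the best DPP. The sparsity theorem and the matching criterion both fail if negative association is weakened to pairwise negative correlation. The proof rests on a random matrix result: a diagonal matrix of negatively associated signs is asymptotically free from all bounded deterministic matrices, with amalgamation over the sparse ones.
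\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) describe random subsets whose elements repel one another \cite{macchi,kulesza}. Their statistical theory has mostly been developed for data generated by a DPP \cite{brunel,urschel}; see \cite{baraud} for robust estimation. For arbitrary data, maximizing the likelihood is NP-hard \cite{grigorescu}. Applications typically lie between these two situations: the data are repulsive, but there is no reason for them to be determinantal.

Anzai and Hino \cite{anzai} study this misspecified problem at the population level. For a target $p^*$ on $2^{[N]}$, let $\nu_I$ be the product distribution with the same marginals, and put
\[
 \KL(p^*\|\DPP)=\inf_{p\in\DPP}\KL(p^*\|p),\qquad
 \Delta(p^*)=\KL(p^*\|\nu_I)-\KL(p^*\|\DPP).
\]
They prove that $\Delta(p^*)=0$ under weak positive association. For repulsive targets they bound $\Delta(p^*)$ from below by the total mutual information of any matching of negatively correlated pairs, and they give a criterion for the local optimality of a block-diagonal kernel. They leave open the structure of a globally optimal kernel, the size of $\Delta(p^*)$, a global form of the block criterion, and estimation from data.

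We address these questions, on the scale of a constant per item, for the whole class of negatively associated targets \cite{joagdev}. This class is the repulsive counterpart of weak positive association. It contains DPPs, DPPs conditioned on their size and all other strongly Rayleigh distributions \cite{borcea}, as well as occupancy patterns of balls in bins \cite{dubhashi}. It is also closed under applying increasing functions to disjoint groups of items. For strongly Rayleigh targets, the entropy bounds of \cite{anari,alishahi} give upper bounds on $\Delta$. Those bounds rely on stable or log-concave polynomials, and they do not describe the optimal kernel.

Our main result, Theorem~\ref{thm:sparse} in Section~\ref{sec:reduction}, reduces the approximation problem to kernels with a bounded number of nonzero entries per row. The target may be far from every DPP, and no geometry or decay of correlations is assumed.

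Section~\ref{sec:blocks} deduces that the block constructions of \cite{anzai} are near-optimal among all DPPs when the blocks are weakly correlated. In particular, the matching bound has a converse that does not depend on $N$. Section~\ref{sec:samples} shows that the sample size needed to compete with the best DPP is of order $\log N$. Section~\ref{sec:example} gives a pairwise negatively correlated target for which a dense kernel gains a third of a bit per item, sparse kernels gain at most a quarter, and matchings gain nothing in the limit.

The proof uses freeness with amalgamation. Asymptotic freeness over the diagonal is known for Gaussian band matrices \cite{shlyakhtenko} and for permutation-invariant matrices \cite{au}, and Hadamard matrices combined with independent random signed permutations produce ordinary freeness \cite{anderson}. Here neither independence nor symmetry is available, and the diagonal must be enlarged to the algebra of sparse matrices. In place of independence we use the monotone coupling familiar from Stein's method \cite{barbour}. To pass from freeness to an optimal sparse kernel, we combine the first-order optimality condition with operator-valued subordination \cite{voiculescu}. We derive the form of subordination that we need, using the fixed-point method of \cite{belinschi} and centered resolvents as in \cite{lehner}.

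\section{Preliminaries}

\subsection{Determinantal point processes}

For a random subset $Y\subset[N]$, write $X_i=1\{i\in Y\}$, $s_i=2X_i-1$ and $S=\Diag(s_1,\dots,s_N)$. Targets need not be strictly positive. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $H$ denotes entropy. A matrix is \emph{$d$-sparse} if each row and each column has at most $d$ nonzero entries.

The DPP $p_K$ with real symmetric marginal kernel $O\preceq K\preceq I$ is defined by $\Pr(J\subset Y)=\det K_J$. If $O\prec K\prec I$, it is the $L$-ensemble $p_K(Y)=\det L_Y/\det(I+L)$ with $L=K(I-K)^{-1}$. Rescaling $L$ to have unit diagonal gives the \emph{diversity matrix} $D$.

We write $K=(I+A)/2$, where $A$ is real symmetric and $\|A\|\le1$. Expansion in principal minors gives $\E_{p_K}\prod_i(\alpha_i+\beta_iX_i)=\det(\Diag(\alpha)+\Diag(\beta)K)$. Applying this to the indicator of one configuration yields
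\[
 p_K(Y)=2^{-N}\det(I+SA).
\]
For a distribution $p$, set
\[
 \ell_p(A)=\frac1N\E_p\log\det(I+SA),\qquad \ell_p^{\max}=\sup_{\|A\|\le1}\ell_p(A).
\]
Then
\begin{equation}\label{eq:KL}
 \KL(p\|p_K)=N\log2-H(p)-N\ell_p(A),\qquad
 \Delta(p)=N\ell_p^{\max}-\sum_i\bigl(\log2-H(X_i)\bigr).
\end{equation}

Let $0<\rho<1$. The determinant $\det(I+SA)$ is affine in each $s_i$. Hence $\det(I+\rho SA)$ is its average when each sign is reversed independently with probability $(1-\rho)/2$. All terms in this average are nonnegative, and keeping the one with no reversal gives
\begin{equation}\label{eq:shrink}
 \ell_p(\rho A)\ge\ell_p(A)+\log\frac{1+\rho}2.
\end{equation}
If $\|A\|\le\rho$, the logarithmic series gives, for every $R\ge1$,
\begin{equation}\label{eq:walks}
 \left|\ell_p(A)-\frac1N\sum_{r=1}^R\frac{(-1)^{r-1}}r\sum_{i_1,\dots,i_r}A_{i_1i_2}\cdots A_{i_ri_1}\,\E_p[s_{i_1}\cdots s_{i_r}]\right|\le\frac{\rho^R}{1-\rho}.
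\end{equation}
For $d$-sparse $A$, the inner sum runs over at most $Nd^{r-1}$ closed walks in the graph of $A$.

\subsection{Negative association}

A distribution is \emph{negatively associated} (NA) if increasing functions of disjoint sets of coordinates have nonpositive covariance. We write $c_{ij}=-\Cov(X_i,X_j)$ for $i\ne j$, $X_J=\prod_{j\in J}X_j$, and $|X-X'|$ for the Hamming distance. The next lemma contains everything we use about NA. Its parts are standard; see \cite{newman} for (b) and \cite{barbour} for couplings of the kind in (c). A proof is given in Appendix~\ref{app:NA}.

\begin{lemma}\label{lem:NA}
Let $p$ be NA.
\begin{enumerate}
\item[(a)] We have $c_{ij}\ge0$ and $\sum_{i\ne j}c_{ij}\le N/4$.
\item[(b)] Let $\varphi,\psi$ be real functions of disjoint coordinate sets $J,J'$, each changing by at most $\lambda$ when one coordinate is changed. Then $|\Cov(\varphi,\psi)|\le\lambda^2\sum_{i\in J,\,j\in J'}c_{ij}$.
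\item[(c)] For every $J\subset[N]$ there is a pair $(X,X')$, both with law $p$, such that $X_J$ is independent of $X'$ and
\[
 \E|X-X'|\le|J|+2\sum_{j\in J}\sum_{l\ne j}c_{jl}.
\]
\end{enumerate}
\end{lemma}

\subsection{Tracial limits of random matrices}\label{sec:tracial}

Uniformity in $N$ will come from a compactness argument, for which we use the tracial ultraproduct; see \cite{ap} for background. Fix distributions $p_n$ on $2^{[N_n]}$ and a nonprincipal ultrafilter on the positive integers. Throughout this subsection and Section~\ref{sec:reduction}, limits in $n$ are taken along this ultrafilter, and $n$ is usually suppressed.

Consider sequences $W=(W_n(X))$ of complex $N_n\times N_n$ matrices depending on $X\sim p_n$, with operator norms bounded uniformly in $n$ and $X$. Put
\[
 \tau(W)=\lim\frac1N\E\tr W,\qquad\|W\|_2=\tau(W^*W)^{1/2}.
\]
Modulo the sequences with $\|W\|_2=0$, they form a von Neumann algebra $\cR$ with faithful normal trace $\tau$. We use three subalgebras.
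\begin{itemize}
\item $\cC$ consists of the deterministic sequences.
\item $\cS$ is the von Neumann algebra generated by the $*$-algebra $\cS_0$ of deterministic sequences that are $d$-sparse for some $d$ independent of $n$.
\item $\cL$ is the von Neumann algebra generated by $\cS_0$ and $S$. The $*$-algebra they generate is $\cL_0$.
\end{itemize}
The trace-preserving conditional expectation onto $\cC$ is the entrywise expectation $\E$. We denote the one onto $\cS$ by $\Phi$. It is a positive contraction, and $\Phi(uWv)=u\Phi(W)v$ for $u,v\in\cS$. An element $W$ is \emph{centered} if $\Phi(W)=0$. By Kaplansky's density theorem, every element of $\cS$ or $\cL$ is the $\|\cdot\|_2$-limit of a norm-bounded sequence in $\cS_0$ or $\cL_0$, respectively.

By K\"onig's edge-coloring theorem, a $d$-sparse matrix is a sum of $d$ products of a diagonal matrix and a permutation matrix. It follows that $\cL_0$ is spanned by the products $ZQ$, where $Q\in\cS_0$ and
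\begin{equation}\label{eq:monomial}
 Z=\Diag\bigl(X_{J(1)},\dots,X_{J(N)}\bigr),\qquad J(k)=\{\pi_1(k),\dots,\pi_t(k)\},
\end{equation}
for permutations $\pi_1,\dots,\pi_t$, with $t$ independent of $n$. Thus $\E$ maps $\cL_0$ into $\cS_0$, and so $\Phi=\E$ on $\cL_0$. The centered elements of $\cL_0$ are therefore spanned by the products $\widetilde ZQ$, where $\widetilde Z=Z-\E Z$.

For invertible $W\in\cR$, let $\ld W=\tau(\log|W|)$ be the Fuglede--Kadison log-determinant \cite{fk}. It satisfies
\begin{equation}\label{eq:FK}
 \ld(VW)=\ld V+\ld W,\qquad\ld e^W=\operatorname{Re}\tau(W),\qquad\ld W\le\log\|W\|_2.
\end{equation}
By the logarithmic series, $A\mapsto\ld(I+SA)$ is $\|\cdot\|_2$-Lipschitz on $\{\|A\|\le\rho\}$. It equals $\lim\ell_{p_n}(A_n)$ when the $A_n$ are deterministic, real symmetric and of norm at most $\rho$.

We also need the following fixed-point theorem.

\begin{externaltheorem}[Earle--Hamilton \cite{eh}]
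A holomorphic map from the open unit ball of a complex Banach space into a concentric ball of radius $\rho<1$ has a unique fixed point, and its iterates converge to this point in norm.
\end{externaltheorem}

\section{Reduction of DPP Approximation to Sparse Kernels}\label{sec:reduction}

\begin{theorem}\label{thm:sparse}
For every $\eps>0$ there are $d\in\mathbb N$ and $\rho<1$ with the following property. For every $N$ and every NA distribution $p^*$ on $2^{[N]}$, there is a $d$-sparse marginal kernel $K$ with $\|2K-I\|\le\rho$ and
\[
 \KL(p^*\|p_K)\le\KL(p^*\|\DPP)+\eps N.
\]
The same bound on the divergence is also attained by an $L$-ensemble whose diversity matrix is $d$-sparse.
\end{theorem}

The small entries of a kernel can carry most of its Frobenius norm, so they cannot be discarded by a perturbation bound. We first determine how such entries interact with an NA sign matrix. We then show that, at an optimal kernel, they contribute nothing. In the next two subsections we work in the setting of Section~\ref{sec:tracial}, and every $p_n$ is NA.

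\subsection{Freeness over the Sparse Matrices}

\begin{proposition}\label{prop:free}
The algebras $\cC$ and $\cL$ are free with amalgamation over $\cS$. That is, $\Phi(w_1\cdots w_r)=0$ whenever $w_1,\dots,w_r$ are centered and belong alternately to $\cC$ and $\cL$.
\end{proposition}

Call a bounded sequence $W$ \emph{flat} if $N^{-1}\E\sum_{i,j}|W_{ij}|^4\to0$. If $W$ is flat and $k$ is uniform on $[N]$ and independent of $X$, then Jensen's inequality gives
\begin{equation}\label{eq:rowmax}
 \E\max_l|W_{kl}|^2\to0.
\end{equation}
The following lemma is where negative association enters the proof of Theorem~\ref{thm:sparse}.

\begin{lemma}\label{lem:flat}
Let $F_0,\dots,F_q\in\cC$ be centered, and let $Z_1,\dots,Z_q$ have the form \eqref{eq:monomial}. Then $W=F_0\widetilde Z_1F_1\cdots\widetilde Z_qF_q$ is flat.
\end{lemma}

\begin{proof}
By scaling, we may represent the $F_j$ by deterministic contractions. We use induction on $q$.

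Let $q=0$. For $\beta>0$, let $F^\beta$ retain the entries of $F_0$ of modulus greater than $\beta$. This matrix is $\lceil\beta^{-2}\rceil$-sparse, so it lies in $\cS_0$. Since $F_0$ is centered, $\|F^\beta\|_2^2=\tau((F^\beta)^*F_0)=0$. Hence $\lim N^{-1}\sum|(F_0)_{ij}|^4\le\beta^2$ for every $\beta$, as required.

Let $q\ge1$, and let $t$ bound the number of permutations in each $Z_j$. By induction,
\[
 V_j=F_1\widetilde Z_2F_2\cdots\widetilde Z_jF_j\qquad(1\le j\le q)
\]
is flat. Let $f_k$ be column $k$ of $F_0$, let $v_k^\top$ be row $k$ of $V_q$, and let $z_k=X_{J(k)}-\E X_{J(k)}$ be the $k$th diagonal entry of $\widetilde Z_1$. Then $W=\sum_kz_kf_kv_k^\top$. Define $G_{ij}=|W_{ij}|^2\overline{W_{ij}}$, so that
\[
 \sum_{i,j}|W_{ij}|^4=\sum_kz_k\,f_k^\top Gv_k.
\]

Choose $k$ uniformly and, given $k$, draw $(X,X')$ from Lemma~\ref{lem:NA}(c) with $J=J(k)$. Each of $X$ and $X'$ has law $p_n$ given $k$, so each is independent of $k$. A prime will denote evaluation at $X'$. Put $\delta=t|X-X'|$. Every coordinate affects at most $t$ diagonal entries of a given $Z_j$, so $Z_j$ and $Z_j'$ differ in at most $\delta$ entries. The same fact and Lemma~\ref{lem:NA}(a),(c) give
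\[
 \E\delta\le t\,(t+2t/4)\le2t^2.
\]
Given $k$, the variable $z_k$ has mean zero, is bounded by one, and is independent of $X'$. Therefore
\begin{align}
 \frac1N\E\sum_{i,j}|W_{ij}|^4
 &=\E\bigl[z_k\,(f_k^\top Gv_k-f_k^\top G'v_k')\bigr]\notag\\
 &\le\E\|(G-G')v_k\|+\E\bigl[\|f_k^\top G'\|\,\|v_k-v_k'\|\bigr].\label{eq:two}
\end{align}

For the first term, note that
\[
 |G_{ij}-G'_{ij}|\le\tfrac32\bigl(|W_{ij}|^2+|W'_{ij}|^2\bigr)|W_{ij}-W'_{ij}|.
\]
The rows of $W$ and $W'$ have Euclidean norm at most one. So the $\ell_1$ norm of a row of $G-G'$ is at most three times the Euclidean norm of the same row of $W-W'$. Replacing the factors of $W$ one at a time gives $\|W-W'\|_F\le q\sqrt\delta$. Consequently,
\[
 \E\|(G-G')v_k\|\le3q\,\E\bigl[\sqrt\delta\,\|v_k\|_\infty\bigr]\to0
\]
by the Cauchy--Schwarz inequality and \eqref{eq:rowmax} for $V_q$.

For the second term, the independence of $X'$ and $k$ gives
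\[
 \E\|f_k^\top G'\|^2=\frac1N\E\|F_0^\top G\|_F^2\le\frac1N\E\|W\|_F^2\le1.
\]
Also $V_q-V_q'=\sum_{j=2}^qV_{j-1}(Z_j-Z_j')C_j$ for certain contractions $C_j$. Hence
\[
 \E\|v_k-v_k'\|\le\sum_{j=2}^q\E\Bigl[\sqrt\delta\,\max_l|(V_{j-1})_{kl}|\Bigr]\to0,
\]
again by \eqref{eq:rowmax}. Since $\|v_k-v_k'\|\le2$, we also have $\E\|v_k-v_k'\|^2\to0$. By the Cauchy--Schwarz inequality, the second term in \eqref{eq:two} tends to zero as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
We must show that $\tau(w_1\cdots w_ru)=0$ for all $u\in\cS$. Since $w_ru$ is centered, it suffices to treat $u=I$. If no factor lies in $\cC$, then $r=1$ and the claim is immediate.

Otherwise, use density to assume that the factors from $\cL$ lie in $\cL_0$, and linearity to assume that each has the form $\widetilde ZQ$. Absorb each such $Q$ into the following factor from $\cC$, if there is one; that factor stays centered. The product becomes $L'WL''$, where $L',L''\in\cL_0$ and $W$ is flat by Lemma~\ref{lem:flat}. The matrix $L''L'$ has bounded entries and a bounded number of nonzero entries per column. Thus $|\tau(WL''L')|$ is at most a constant times $\lim\E\max_l|W_{kl}|$, which is zero by \eqref{eq:rowmax}.
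\end{proof}

\subsection{Removing the Dense Part of an Optimal Kernel}

\begin{proposition}\label{prop:replace}
Let $0<\rho<1$, and let $A_n$ maximize $\ell_{p_n}$ over the real symmetric matrices of norm at most $\rho$. Then there is a self-adjoint $a\in\cS$, fixed by entrywise complex conjugation, such that $\|a\|\le\rho$ and
\[
 \ld(I+Sa)\ge\ld(I+SA).
\]
\end{proposition}

To apply freeness, we need a way of centering $S$ and $A$ that is compatible with the determinant.

\begin{lemma}\label{lem:center}
Let $x\in\cR$ and $u\in\cS$, with $\|x\|\le r$ and $r\|u\|<1$. Then
\[
 h_x(u)=\bigl(\Phi[(I+xu)^{-1}]\bigr)^{-1}\,\Phi[(I+xu)^{-1}x]
\]
is well defined and holomorphic in $u$. It is self-adjoint if $x$ and $u$ are. With $h=h_x(u)$, the element $x_\circ=(I+xu)^{-1}(x-h)$ is centered and satisfies
\begin{equation}\label{eq:center}
 h+x_\circ=x(I-ux_\circ),\qquad
 h^*h+\Phi\bigl[x_\circ^*(I-r^2u^*u)x_\circ\bigr]\preceq r^2I.
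\end{equation}
In particular, $\|h\|\le r$.
\end{lemma}

\begin{proof}
For $\|y\|<1$ we have
\begin{equation}\label{eq:realpart}
 (I+y)^{-1}+(I+y^*)^{-1}-I=(I+y)^{-1}(I-yy^*)(I+y^*)^{-1}\succeq O.
\end{equation}
So $\Phi[(I+xu)^{-1}]$ has real part at least $I/2$ and is invertible. Holomorphy follows from the formula. With $\gamma=\Phi[(I+xu)^{-1}x]$ we have $h=(I-\gamma u)^{-1}\gamma$. If $x$ and $u$ are self-adjoint, then so is $\gamma$, and hence so is $h$.

The definition of $h$ says exactly that $\Phi(x_\circ)=0$. Rearranging $(I+xu)x_\circ=x-h$ gives the identity in \eqref{eq:center}. It implies
\[
 (h+x_\circ)^*(h+x_\circ)\preceq r^2(I-ux_\circ)^*(I-ux_\circ).
\]
Applying $\Phi$ removes the terms linear in $x_\circ$ or $x_\circ^*$ and leaves the inequality in \eqref{eq:center}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:replace}]
\emph{Step 1: a factorization.}
By Lemma~\ref{lem:center}, $h_A\circ h_S$ maps the open unit ball of $\cS$ holomorphically into the ball of radius $\rho$. Let $a$ be its fixed point, and put $\sigma=h_S(a)$. Then $a=h_A(\sigma)$, $\|a\|\le\rho$ and $\|\sigma\|\le1$. Entrywise conjugation preserves $\cS$, commutes with $\Phi$, and fixes $S$ and $A$. The iterates starting from $0$ are therefore real and self-adjoint, and so are $a$ and $\sigma$.

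The elements
\[
 S_\circ=(I+Sa)^{-1}(S-\sigma)\in\cL,\qquad A_\circ=(I+A\sigma)^{-1}(A-a)\in\cC
\]
are centered. Put $y=S_\circ A_\circ$ and $T=I-\sigma A_\circ$. By \eqref{eq:center}, $a+A_\circ=AT$, and hence
\begin{equation}\label{eq:factor}
 (I+Sa)(I+y)=(I+SA)T,\qquad(I+\sigma A)T=I+\sigma a.
\end{equation}
In particular, $T$ and $I+y$ are invertible.

\emph{Step 2: the factor $I+y$ does not increase the determinant.}
Applying \eqref{eq:center} with $r=1$ and with $r=\rho$ gives
\[
 \Phi\bigl[S_\circ^*(I-a^2)S_\circ\bigr]\preceq I-\rho^2\sigma^2,\qquad
 \Phi\bigl[A_\circ^*(I-\rho^2\sigma^2)A_\circ\bigr]\preceq\rho^2(I-a^2).
\]
Let $e_k=\tau\bigl((y^k)^*(I-a^2)y^k\bigr)$. For $k\ge1$, the middle factor $S_\circ^*(I-a^2)S_\circ$ in this trace may be replaced by its image under $\Phi$. Indeed, the difference is the trace of an alternating product of centered elements, which vanishes by Proposition~\ref{prop:free}. We apply the first inequality, make the same replacement for $A_\circ^*(I-\rho^2\sigma^2)A_\circ$, and apply the second. This gives $e_k\le\rho^2e_{k-1}$, and therefore
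\begin{equation}\label{eq:decay}
 \|y^k\|_2\le(1-\rho^2)^{-1/2}\rho^k.
\end{equation}

Let $P_m(z)=\sum_{k=1}^m(-1)^{k-1}z^k/k$. By freeness, $\tau(P_m(y))=0$. The entire functions $(1+z)e^{-P_m(z)}$ converge to $1$ uniformly on $|z|\le(1+\rho)/2$ as $m\to\infty$. Cauchy's estimates for their coefficients, together with \eqref{eq:decay}, show that $\|(I+y)e^{-P_m(y)}-I\|_2\to0$. By \eqref{eq:FK},
\[
 \ld(I+y)=\ld\bigl((I+y)e^{-P_m(y)}\bigr)\le\log\bigl\|(I+y)e^{-P_m(y)}\bigr\|_2.
\]
Letting $m\to\infty$ gives $\ld(I+y)\le0$.

\emph{Step 3: the gradient.}
The derivative of $\ell_{p_n}$ at $A_n$ in a direction $B$ is $N^{-1}\tr(g_nB)$, where
\[
 g=\E[(I+SA)^{-1}S]=\E[(S+A)^{-1}]
\]
is real symmetric. Put $w=(I+Sa)^{-1}S\in\cL$. By \eqref{eq:factor} and \eqref{eq:decay},
\[
 (I+SA)^{-1}S=T(I+y)^{-1}w=T\sum_{k\ge0}(-y)^kw,
\]
with convergence in $\|\cdot\|_2$. Let $k\ge1$ and $F\in\cC$. Split each of $F$ and $w$ into an element of $\cS$ and a centered element. This writes $Fy^kw$ as a sum of alternating products of centered elements, so $\tau(Fy^kw)=0$. Thus $\E[y^kw]=0$, while $\E w=\Phi(w)$ because $w\in\cL$. We obtain $g=T\Phi(w)$.

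The equation $\sigma=h_S(a)$ reads $(I-\Phi(w)a)\sigma=\Phi(w)$, so $\Phi(w)=(I+\sigma a)^{-1}\sigma$. The second identity in \eqref{eq:factor} now gives
\begin{equation}\label{eq:gradient}
 g=(I+\sigma A)^{-1}\sigma.
\end{equation}

\emph{Step 4: optimality forces $T=I$.}
Since $A_n$ is a maximizer on a convex set,
\[
 \tr(g_nA_n)=\max_{B=B^\top,\ \|B\|\le\rho}\tr(g_nB)=\rho\tr|g_n|.
\]
So $A_n$ acts as $\rho$ on the positive eigenspaces of $g_n$ and as $-\rho$ on the negative ones. Hence $gA=\rho|g|$. By \eqref{eq:gradient},
\[
 (I+\sigma A)^{-1}=I-gA=I-\rho|g|,
\]
and this self-adjoint element is at least $I/2$ by \eqref{eq:realpart}. Consequently $\sigma=(I-\rho|g|)^{-1}g$ and
\[
 \sigma A=\rho\,(I-\rho|g|)^{-1}|g|=\rho|\sigma|\in\cS.
\]
The second identity in \eqref{eq:factor} shows that $T\in\cS$. Therefore $T=\Phi(T)=I-\sigma\Phi(A_\circ)=I$. The first identity becomes $I+SA=(I+Sa)(I+y)$, and Step 2 completes the proof.
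\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Choose $\rho\in(0,1)$ with $\log((1+\rho)/2)\ge-\eps/2$. Suppose that the first assertion fails for this $\rho$ and every $d$. By \eqref{eq:KL}, for each $n$ there is then an NA distribution $p_n$ such that $\ell_{p_n}(B)<\ell_{p_n}^{\max}-\eps$ for every $n$-sparse real symmetric $B$ with $\|B\|\le\rho$. Take $A_n$ and $a$ as in Proposition~\ref{prop:replace}. By \eqref{eq:shrink},
\begin{equation}\label{eq:good}
 \ld(I+Sa)\ge\lim\ell_{p_n}(A_n)\ge\lim\ell_{p_n}^{\max}-\eps/2.
\end{equation}

Given $\eta>0$, choose $b\in\cS_0$ with $\|b-a\|_2\le\eta$. Passing to real symmetric parts, we may assume that each $b_n$ is real symmetric. The function $\chi(x)=\max\{-\rho,\min\{x,\rho\}\}$ is $1$-Lipschitz and $\chi(a)=a$, so $\|\chi(b)-a\|_2\le\eta$. On an interval containing the spectra of all $b_n$, approximate $\chi$ within $\eta$ by a real polynomial $\psi$ with values in $[-\rho,\rho]$.

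The matrices $B_n=\psi(b_n)$ are real symmetric, have norm at most $\rho$, and are $d$-sparse for a fixed $d$. They satisfy $\|B-a\|_2\le2\eta$. For small $\eta$, Lipschitz continuity and \eqref{eq:good} give $\lim\ell_{p_n}(B_n)>\lim\ell_{p_n}^{\max}-\eps$. This contradicts the choice of $p_n$ for $n\ge d$.

For the second assertion, apply the first with $\eps/3$. Let $K=(I+A)/2$ and $\rho$ be the resulting kernel and norm bound, so that $L=(I+A)(I-A)^{-1}$. By uniform approximation on $[-\rho,\rho]$, there is a polynomial $\psi$, depending only on $\eps$, such that $L'=\psi(A)$ satisfies $e^{-\eps/3}L\preceq L'\preceq e^{\eps/3}L$. Then, for every $Y$,
\[
 \frac{\det L'_Y}{\det(I+L')}\ge e^{-2\eps N/3}\frac{\det L_Y}{\det(I+L)}.
\]
The matrix $L'$ has a bounded number of nonzero entries per row, and so does its diversity matrix. Enlarging $d$ finishes the proof.
\end{proof}

\section{Blocks and Matchings: Global Near-Optimality}\label{sec:blocks}

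Let $\Pi=\{B_1,\dots,B_k\}$ be a partition of $[N]$, and let $p^*_{B_b}$ be the marginal of $p^*$ on $B_b$. The best improvement available to a kernel that is block diagonal along $\Pi$ is $\sum_b\Delta(p^*_{B_b})$. Proposition~4 of \cite{anzai} tests whether a small off-block perturbation can do better. We bound the gain from all off-block interactions, small or large, in terms of
\[
 M_\Pi(p^*)=\max_{\mathcal M}\sum_{\{i,j\}\in\mathcal M}I_{p^*}(X_i;X_j).
\]
Here $I_{p^*}$ is mutual information, and $\mathcal M$ ranges over the matchings whose pairs join different blocks.

\begin{theorem}\label{thm:blocks}
There is a nondecreasing function $\omega$, with $\omega(x)\to0$ as $x\downarrow0$, such that for every $N$, every NA target $p^*$ and every partition $\Pi$,
\[
 0\le\Delta(p^*)-\sum_b\Delta(p^*_{B_b})\le N\,\omega\!\left(\frac{M_\Pi(p^*)}N\right).
\]
\end{theorem}

Write $M(p^*)$ for $M_\Pi(p^*)$ when $\Pi$ consists of singletons. This is the matching bound of \cite[Proposition~3]{anzai}, and it can be computed in polynomial time from the pairwise mutual informations.

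\begin{corollary}\label{cor:matching}
Every NA target satisfies
\[
 M(p^*)\le\Delta(p^*)\le N\,\omega\bigl(M(p^*)/N\bigr).
\]
In particular, along any sequence of NA targets, $\Delta(p^*)=o(N)$ if and only if $M(p^*)=o(N)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:blocks} for singletons. The lower bound is that of \cite{anzai}: a negatively correlated pair is a DPP, so it contributes its mutual information when used as a block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
The lower bound follows by using block-diagonal kernels. For the upper bound, let $\widetilde p=p^*_{B_1}\otimes\cdots\otimes p^*_{B_k}$. We first check that
\begin{equation}\label{eq:additive}
 \Delta(\widetilde p)\le\sum_b\Delta(p^*_{B_b}).
\end{equation}
By \eqref{eq:shrink}, it suffices to consider $L$-ensembles. For these, the conditional law of $Y\cap B_b$ given the configuration on the preceding blocks is a DPP \cite{kulesza}. Under $\widetilde p$, that configuration is independent of $Y\cap B_b$. So the expected conditional log-likelihood of block $b$ is at most the best DPP log-likelihood for $p^*_{B_b}$. Summing over $b$ proves \eqref{eq:additive}.

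Fix $\eps>0$, and take $d$, $\rho$ and $A=2K-I$ from Theorem~\ref{thm:sparse}. Choose $R$ with $\rho^R/(1-\rho)\le\eps$. For a closed walk $i_1,\dots,i_r$, separate the blocks one at a time using Lemma~\ref{lem:NA}(b) with $\lambda=2$. This gives
\[
 \bigl|\E_{p^*}[s_{i_1}\cdots s_{i_r}]-\E_{\widetilde p}[s_{i_1}\cdots s_{i_r}]\bigr|\le4\sum c_{ij},
\]
where the sum is over the pairs of vertices of the walk that lie in different blocks.

Let $\Gamma$ be the graph of all pairs that arise from walks of length at most $R$ in the graph of $A$. The degrees of $\Gamma$, and the number of such walks through any vertex, are bounded in terms of $d$ and $R$. In particular, $\Gamma$ is a union of a bounded number of matchings. Pinsker's inequality gives $I_{p^*}(X_i;X_j)\ge8c_{ij}^2$. So on each of these matchings the Cauchy--Schwarz inequality yields $\sum c_{ij}\le\sqrt{NM_\Pi(p^*)}/4$. By \eqref{eq:walks},
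\[
 \ell_{p^*}^{\max}\le\ell_{p^*}(A)+\eps\le\ell_{\widetilde p}^{\max}+3\eps+C_\eps\sqrt{M_\Pi(p^*)/N},
\]
where $C_\eps$ depends only on $\eps$. The distributions $p^*$ and $\widetilde p$ have the same one-item marginals. Hence \eqref{eq:KL} and \eqref{eq:additive} prove the theorem with $\omega(x)=\inf_{\eps>0}(3\eps+C_\eps\sqrt x)$.
\end{proof}

\begin{remark}
The function $\omega$ does not depend on the block sizes. One may take as blocks the connected components of the graph $\{I_{p^*}(X_i;X_j)>x\}$, at a cost of at most $N\omega(x)$. For a spatial example, suppose that the items form a cube in a lattice of fixed dimension and that $c_{ij}\to0$ uniformly as $|i-j|\to\infty$, at any rate. A partition into cubes of large fixed side makes $M_\Pi(p^*)/N$ arbitrarily small. A kernel within $\eps N$ of the global optimum is then obtained by solving $O(N)$ separate problems of bounded size.
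\end{remark}

\section{Estimation from Logarithmically Many Samples}\label{sec:samples}

\begin{theorem}\label{thm:samples}
For every $\eps>0$ there are $d$, $\rho<1$ and $C$ with the following property. Let $p^*$ be NA, and draw $m\ge C\log(2N)$ independent samples from it. Let $\widehat K$ maximize their likelihood over the $d$-sparse kernels with $\|2K-I\|\le\rho$. Then
\[
 \E\,\KL(p^*\|p_{\widehat K})\le\KL(p^*\|\DPP)+\eps N.
\]
Conversely, for even $N$ and any estimator $\widehat q$ based on $m\ge1$ samples, there is a DPP target $p^*$ with
\[
 \E\,\KL(p^*\|\widehat q)\ge\frac N2\log2-2^m\log(N+1).
\]
Hence the order $\log N$ is optimal for every fixed $\eps<\frac12\log2$.
\end{theorem}

\begin{proof}
Take $d$ and $\rho$ from Theorem~\ref{thm:sparse} with $\eps/2$, and choose $R$ with $4\rho^R/(1-\rho)\le\eps/4$. Let $\widehat p$ be the empirical distribution. Let $\eta$ be the largest difference between the means, under $\widehat p$ and $p^*$, of a product of at most $R$ signs. There are at most $(N+1)^R$ such products, so the maximal inequality for sub-Gaussian variables gives
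\[
 \E\eta\le\sqrt{2\log\bigl(2(N+1)^R\bigr)/m}.
\]
By \eqref{eq:walks}, every admissible $A$ satisfies
\[
 |\ell_{\widehat p}(A)-\ell_{p^*}(A)|\le\frac{2\rho^R}{1-\rho}+Rd^R\eta.
\]
It follows that $\ell_{p^*}^{\max}-\ell_{p^*}(2\widehat K-I)\le3\eps/4+2Rd^R\eta$. The expectation of the right-hand side is at most $\eps$ when $C$ is large. The lower bound is proved in Appendix~\ref{app:lower}.
\end{proof}

\section{An Example with Only Pairwise Negative Correlation}\label{sec:example}

Let $N=4^k$, and identify the items with $\mathbb F_2^{2k}$. Consider the bent function \cite{rothaus} and its bilinear form,
\[
 Q(x)=\sum_{i=1}^kx_ix_{k+i},\qquad[x,y]=Q(x+y)+Q(x)+Q(y).
\]
Let $p^*$ be the law of the signs $s_x=(-1)^{Q(x+\xi)}$, where $\xi$ is uniform on $\mathbb F_2^{2k}$.

\begin{proposition}\label{prop:example}
Every pair of items is strictly negatively correlated under $p^*$. As $N\to\infty$,
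\[
 M(p^*)\to0,\qquad\Delta(p^*)\ge\frac{\log2}3N-1.
\]
For fixed $d$, no $d$-sparse marginal kernel improves on $\nu_I$ by more than $(\frac14\log2+o(1))N$.
\end{proposition}

\begin{proof}
We use the identity $\sum_u(-1)^{Q(u)+[x,u]}=\sqrt N(-1)^{Q(x)}$. It gives $\E s_x=N^{-1/2}$, and it shows that every product of an odd number of signs has mean $\pm N^{-1/2}$. Since $[\cdot,\cdot]$ is nondegenerate, $\E s_xs_y=0$ for $x\ne y$. Each pair therefore has correlation $-1/(N-1)$. The mutual information of two binary variables is at most their squared correlation, so $M(p^*)\le N/(2(N-1)^2)$.

The matrix $U_{xy}=N^{-1/2}(-1)^{[x,y]}$ is symmetric and orthogonal. The same identity gives
\[
 (USU)_{xy}=N^{-1/2}(-1)^{Q(x+y)+[x+y,\xi]}=(SUS)_{xy}.
\]
Hence $(SU)^3=I$. Since $\tr(SU)=1$, the eigenvalue $1$ has multiplicity $(N+2)/3$. Each conjugate pair of the other eigenvalues contributes a factor $1$ to $\det(I+SU)$. Thus $\det(I+SU)=2^{(N+2)/3}$ for every $\xi$. As $\log2-H(X_x)\le(\E s_x)^2=1/N$, the bound on $\Delta$ follows from \eqref{eq:KL}.

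Now let $A$ be $d$-sparse with $\|A\|\le\rho<1$. The odd moments tend to zero, so \eqref{eq:walks} gives $\ell_{p^*}(A)-\ell_{p^*}(-A)=o(1)$ uniformly in $A$. Moreover, $\E\tr(SA)^2=\sum_xA_{xx}^2\ge0$. The arithmetic--geometric mean inequality and Jensen's inequality yield
\[
 \ell_{p^*}(A)+\ell_{p^*}(-A)=\frac1N\E\log\det\bigl(I-(SA)^2\bigr)
 \le\frac12\log\frac{\E\|I-(SA)^2\|_F^2}N\le\frac12\log2.
\]
Thus $\ell_{p^*}(A)\le\frac14\log2+o(1)$. By \eqref{eq:shrink}, letting $\rho\uparrow1$ extends this to all $d$-sparse contractions. The improvement over $\nu_I$ is at most $N\ell_{p^*}(A)$, which proves the last claim.
\end{proof}

Thus neither Theorem~\ref{thm:sparse} nor Corollary~\ref{cor:matching} extends to pairwise negatively correlated targets.

\begin{remark}
The same matrix shows that $\omega$ cannot be linear. Take as target the DPP with the projection kernel $K=(I+U)/2$, which is NA. Its pair correlations are again $-1/(N-1)$, so $M\to0$. Its cardinality is constant, so $\Delta\ge-\log\nu_I(|Y|=\tr K)\to\infty$.
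\end{remark}

\section{Conclusion}

Under negative association, a DPP needs only a bounded number of interactions per item to come within $\eps N$ of the best approximation. As a result, pair marginals decide whether the improvement over independence is of order $N$, weakly correlated blocks can be fitted separately, and logarithmically many samples suffice.

The results have three limitations. The compactness argument gives no explicit bound on $d$ or $\omega$, and their true orders remain open. The error is measured against $N$, so the theorems say little when the selected set is a vanishing fraction of the ground set. Finally, Theorem~\ref{thm:samples} is a statistical guarantee, and we do not claim that the sparse likelihood can be maximized efficiently. A version of Theorem~\ref{thm:sparse} with error $\eps\E|Y|$, and with sparsity measured by inclusion probability, would be the natural next step.

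\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:NA}}\label{app:NA}

(a) The sign of $c_{ij}$ follows from the definition. The bound follows from
\[
 0\le\Var|Y|=\sum_i\Var X_i-\sum_{i\ne j}c_{ij}.
\]

(b) Put $u=\lambda\sum_{i\in J}X_i$ and $v=\lambda\sum_{j\in J'}X_j$. The functions $u\pm\varphi$ and $v\pm\psi$ are increasing. Adding the inequalities $\Cov(u+\varphi,v+\psi)\le0$ and $\Cov(u-\varphi,v-\psi)\le0$ gives $\Cov(\varphi,\psi)\le-\Cov(u,v)$. The same holds with $-\psi$ in place of $\psi$.

(c) If $X_J$ is almost surely constant, take $X'=X$. Otherwise, NA implies that the law of $(X_l)_{l\notin J}$ given $X_J=1$ is stochastically dominated by its law given $X_J=0$. By Strassen's theorem \cite{strassen}, there are vectors $X^1$ and $X^0$, with laws $p(\cdot\mid X_J=1)$ and $p(\cdot\mid X_J=0)$, such that $X^1_l\le X^0_l$ for all $l\notin J$.

Let $\zeta,\zeta'$ be independent Bernoulli variables with mean $\E X_J$, independent of these vectors. Put $X=X^\zeta$ and $X'=X^{\zeta'}$. Both have law $p$, and $X_J=\zeta$ is independent of $X'$. For $l\notin J$, part (b) gives
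\[
 \Pr(X_l\ne X_l')=2\Var(X_J)\,\E[X^0_l-X^1_l]=-2\Cov(X_J,X_l)\le2\sum_{j\in J}c_{jl}.
\]
Summing over $l\notin J$ and adding $|J|$ proves the claim. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:samples}}\label{app:lower}

Let $\mathcal M$ be a uniformly random perfect matching of $[N]$. Let $p_{\mathcal M}$ select one item from each pair, uniformly and independently. This is a DPP with entropy $\frac N2\log2$.

The $m$ samples assign to each item a pattern in $\{\pm1\}^m$. Given the samples, $\mathcal M$ is uniform among the matchings that pair items with opposite patterns. A fresh sample $Y$ is therefore conditionally independent across the pairs of opposite pattern classes.

Consider two opposite classes, each of size $r$. The restriction of $Y$ to the first is uniform. Given that it has $j$ elements, the restriction to the second is a uniform subset of size $r-j$. The joint entropy of the two restrictions is
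\[
 r\log2+\E\log\binom rj=2r\log2-H(j)\ge2r\log2-\log(N+1).
\]
So the conditional entropy of $Y$ given the samples is at least $N\log2-2^m\log(N+1)$. The expected log-loss of $\widehat q$ is at least this conditional entropy. Subtracting $\frac N2\log2$ gives the stated bound on average over $\mathcal M$, and hence for some $\mathcal M$. \qed

\end{document}
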